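# A Short Proof of the Depth-Two Theorem for Feedforward Networks of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramaswamy and Banerjee asked what a wiring diagram reveals about a network whose neurons are known only to obey a few axioms. Their main theorem says that it cannot separate deep networks from shallow ones: every feedforward network has an exact equivalent of depth two. We give a short, self-contained proof of this theorem and of the accompanying characterization of the transformations that networks effect. As in the original, two neurons suffice. Each interspike interval of our intermediate neuron encodes the input received since the last long silence. This removes the clock spikes, the digit-by-digit update rule and the nested case analysis of the original proof, and lets one formula define both neurons.

## 1 Introduction

Reconstructing a neural circuit tells us which cells are connected, but little about how each cell responds. Ramaswamy and Banerjee (2014) studied what such partial knowledge implies about computation. They modeled a neuron as any deterministic device with bounded memory that obeys three axioms, and a network as a transformation of spike-trains. Certain architectures then turn out to be unable to effect certain transformations, a theme pursued further by Ramaswamy (2019). Their main theorem marks the limit of this approach: whatever a feedforward network can do, a network of depth two can do exactly.

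Their proof, the only one we know of, has two parts. The first uses their Gap Lemma to show that the transformation of any network is causal, time-invariant and resettable. The second realizes every such transformation with an intermediate neuron and an output neuron. The intermediate neuron follows four firing rules and alternates clock spikes with encoding spikes, whose offsets it updates by interleaving decimal digits. A case analysis over clock phases, elapsed periods, spike counts and spike positions shows that its output separates input histories. The output neuron is constructed and verified separately.

We keep three things from that proof: the division into two parts, the two-neuron architecture, and the idea of storing the input since the last reset in the time between two spikes. Such storage has other precedents. Siegelmann and Sontag (1995) hold unbounded data in a number with a restricted digit expansion, Maass (1996) computes with phase differences between spike-trains, and Lagorce and Benosman (2015) represent values by interspike intervals.

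The simplification comes from three changes.

1. The intermediate neuron has no clock. Every interval is a code word, and any injective code will do, so the history can be read directly from the last two spikes.
2. Both neurons apply the same decoder, and spike when decoding fails. This convention takes care of the one delicate axiom.
3. Resettability follows by erasing the spikes that precede a silence, so the Gap Lemma is not needed.

No result of the earlier papers is used below.

## 2 Notation and Preliminaries

Time runs forward in this paper. Ramaswamy and Banerjee measure it backward from the present, and $t\mapsto -t$ converts their definitions into ours.

Fix the absolute refractory period $\alpha>0$. A *spike-train* is a set of real numbers, called spikes, any two of which are at least $\alpha$ apart. Let $\mathcal S$ be the set of spike-trains. An *ensemble* of order $m$ is an $m$-tuple of spike-trains. Shifts $\chi-t$, restrictions $\chi\cap I$ and unions are taken componentwise, and $\emptyset$ also denotes the ensemble with no spikes. The *window* of length $L$ at time $t$ of a train or ensemble $x$ is
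$$[x]_t^L=(x-t)\cap(-L,0).$$

Let $\mathcal F_m$ be the set of ensembles of order $m$ that have finitely many spikes, all negative. These are the inputs satisfying the Flush criterion of Ramaswamy and Banerjee. A *transformation* is a map $\mathcal T:\mathcal F_m\to\mathcal S$.

## 3 The Neuron Model

We use the model of Ramaswamy and Banerjee (2014) unchanged.

**Definition 1 (Neuron).** A *neuron* with $m$ inputs consists of numbers $\Upsilon>0$, $\rho\ge\alpha$ and $\lambda<0<\tau$, and a potential $P(\xi;\eta)\in[\lambda,\tau]$. Here $\xi$ ranges over ensembles of order $m$ in $(-\Upsilon,0)$, and $\eta$ over spike-trains in $(-\rho,0)$. The potential obeys three axioms.

- **(A1)** $P(\xi;\eta)<\tau$ if $\eta$ has a spike in $(-\alpha,0)$.
- **(A2)** $P(\xi;\eta)\le P(\xi;\emptyset)$.
- **(A3)** $P(\emptyset;\emptyset)=0$.

A spike-train $y$ is *consistent* with an input $\chi$ to the neuron if, for every real $t$,
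$$t\in y\iff P\big([\chi]_t^\Upsilon;[y]_t^\rho\big)=\tau .$$

A *feedforward network* is a finite directed acyclic graph made up of $m$ input vertices and some neurons, one of which is the output neuron. Its *depth* is the greatest length of a path from an input vertex to the output neuron.

**Definition 2 (Run).** A *run* of a network on an ensemble $\chi$ places $\chi$ on the input vertices and gives each neuron a spike-train consistent with the trains it receives. The network *effects* $\mathcal T$ if on every $\chi\in\mathcal F_m$ it has a run with output $\mathcal T(\chi)$.

We will see in Section 4.1 that such a run is unique.

## 4 Two neurons suffice

### Technical structure of the proof

Our goal is the following result, Theorem 3 of Ramaswamy and Banerjee (2014).

**Theorem 1.** *Every transformation effected by a feedforward network is also effected by a feedforward network of depth two.*

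It follows from two lemmas, each proved in its own subsection. The three properties they mention are defined next.

**Lemma 1.** *Every transformation effected by a feedforward network is causal, time-invariant and resettable.*

**Lemma 2.** *Every causal, time-invariant and resettable transformation is effected by a network of depth two that has two neurons.*

### 4.1 Three properties of the transformation of a network

**Definition 3.** A transformation $\mathcal T$ is

- *causal* if, whenever $\chi$ and $\chi'$ agree on $(-\infty,t)$, the trains $\mathcal T(\chi)$ and $\mathcal T(\chi')$ agree on $(-\infty,t]$;
- *time-invariant* if $\mathcal T(\chi-t)=\mathcal T(\chi)-t$ whenever $\chi$ and $\chi-t$ lie in $\mathcal F_m$;
- *$W$-resettable* if $\mathcal T(\chi)\cap[t,\infty)=\mathcal T(\chi\cap[t,\infty))$ whenever $\chi$ has no spike in $(t-W,t)$, and *resettable* if this holds for some $W>0$.

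*Proof of Lemma 1.* Number the neurons $1,\dots,n$ so that edges between neurons go from lower to higher numbers. Let $K$ be an upper bound on all their parameters $\Upsilon$ and $\rho$. We make three observations about runs.

**(i) Silence.** By (A2) and (A3), a neuron with an empty input window does not spike. Suppose the input has no spike in $(a,t)$, where $a=-\infty$ is allowed. Then, by induction on $k$, neuron $k$ has no spike in $(a+kK,t)$.

**(ii) Determinism.** Take two runs whose inputs are bounded below and agree on $(-\infty,t)$. We claim that the two trains of each neuron agree on $(-\infty,t]$. By (i), all trains are bounded below, so they have finitely many spikes up to $t$. If the claim fails, there is therefore an earliest $s\le t$ at which some neuron spikes in only one run. But all windows at $s$ are the same in both runs, a contradiction.

This proves causality, and shows that runs on inputs in $\mathcal F_m$ are unique. Time-invariance follows, since a shifted run is a run on the shifted input.

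**(iii) Erasure.** Let $W\ge(n+1)K$, and take a run on an input $\chi$ with no spike in $(t-W,t)$. By (i), no train has a spike in $(t-K,t)$. Erase all spikes before $t$ from all trains. At times $s\ge t$, no window changes. At times $s<t$, all windows are now empty and no neuron spikes, in agreement with (A3). The result is thus a run on $\chi\cap[t,\infty)$, and uniqueness gives $W$-resettability. ∎

### 4.2 Construction of the two-neuron network

Let $\mathcal T$ be causal, time-invariant and $W$-resettable. An intermediate neuron $\mathsf J$ will receive the $m$ inputs, and the output neuron $\mathsf O$ will receive the inputs and the train of $\mathsf J$.

The idea is as follows. Whether $\mathcal T$ calls for a spike depends only on the input since the last silence of length $W$, which we call the history. After each of its spikes, $\mathsf J$ waits for a time that encodes the history at that spike. If the last silence is recent, the history is visible in the input window. Otherwise, the last interval of $\mathsf J$ gives the older part of the history, and the input window gives the rest. So both neurons know the history at all times.

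**Histories.** Call a time $r$ *quiet* for $\chi\in\mathcal F_m$ if $\chi$ has no spike in $(r-W,r)$. The other times form the union of the intervals $(s,s+W)$ over the spikes $s$ of $\chi$. The components of this union are finitely many bounded open intervals, which we call *episodes*.

Let $b(t)$ be the latest quiet time that is at most $t$. Thus $b(t)=t$ if $t$ is quiet, and otherwise $b(t)$ is the left endpoint of the episode containing $t$. The *history* at $t$ is
$$H_t(\chi)=\big(\chi\cap[b(t),t)\big)-t\ \in\mathcal F_m .$$

**The encoder.** Fix any injection $c:\mathcal F_m\to(\alpha,2\alpha)$. For an explicit one, list as $(i_j,I_j)_{j\ge1}$ all pairs of an index in $\{1,\dots,m\}$ and an open interval with rational endpoints, and put
$$c(h)=\alpha\Big(\tfrac54+\sum_{j\,:\ \text{train } i_j \text{ of } h \text{ meets } I_j}3^{-j}\Big).$$
The sum lies in $[0,\frac12]$ and determines its set of indices, because $3^{-j}>\sum_{l>j}3^{-l}$. That set determines $h$, because rational intervals distinguish finite sets.

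For each episode $(b,e)$ of $\chi$, form the sequence
$$u_0=b,\qquad u_{k+1}=u_k+c\big(H_{u_k}(\chi)\big),\tag{1}$$
and keep the terms that lie in $(b,e)$. Let $\mathcal E(\chi)$ be the set of terms kept from all episodes. Every step exceeds $\alpha$, including the first step from $b$, and earlier episodes lie before $b$. Hence $\mathcal E(\chi)$ is a spike-train. It will be the output of $\mathsf J$.

**Proposition 1.** *Let $\mathcal R$ be $\mathcal T$ or $\mathcal E$. Then $\mathcal R(\emptyset)=\emptyset$, and for all $\chi\in\mathcal F_m$ and all real $t$,*
$$t\in\mathcal R(\chi)\iff 0\in\mathcal R\big(H_t(\chi)\big).$$

*Proof.* Write $b=b(t)$. The spike-train $\mathcal T(\emptyset)$ is invariant under all shifts, so it is empty. Resettability, causality and time-invariance give, in that order,
$$t\in\mathcal T(\chi)\iff t\in\mathcal T(\chi\cap[b,\infty))\iff t\in\mathcal T(\chi\cap[b,t))\iff 0\in\mathcal T(H_t(\chi)).$$

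The empty input has no episodes, so $\mathcal E(\emptyset)=\emptyset$. If $t$ is quiet, both sides of the equivalence for $\mathcal E$ are therefore false. Otherwise, note that $\chi$ and $\chi\cap[b,t)$ agree on $(b-W,t)$. They have the same quiet times and the same histories throughout $[b,t]$. So each has an episode that starts at $b$ and contains $t$, and (1) reaches $t$ for one exactly when it does for the other. The definition of $\mathcal E$ commutes with shifts, and the equivalence follows. ∎

**The decoder.** From now on all windows have length $L=W+4\alpha$, and we omit the superscript. Let $\xi$ be an ensemble of order $m$ and $\eta$ a spike-train, both in $(-L,0)$. We define a partial function $D(\xi,\eta)$ with values in $\mathcal F_m$.

- **(D1)** If $\xi$ has a quiet time in $[-4\alpha,0]$, put $D(\xi,\eta)=H_0(\xi)$.
- **(D2)** Otherwise, let $u<v$ be the last two spikes of $\eta$, and put
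$$D(\xi,\eta)=\big(c^{-1}(v-u)+u\big)\cup\big(\xi\cap[u,0)\big).$$
The value is undefined if $\eta$ has fewer than two spikes, if $v-u$ is not a value of $c$, or if the union is not an ensemble.

**Proposition 2.** *For all $\chi\in\mathcal F_m$ and all real $t$, the value $D([\chi]_t,[\mathcal E(\chi)]_t)$ is defined and equals $H_t(\chi)$.*

*Proof.* Write $b=b(t)$ and $\xi=[\chi]_t$. For $r\in[t-4\alpha,t]$ we have $(r-W,r)\subseteq(t-L,t)$. Hence such an $r$ is quiet for $\chi$ exactly when $r-t$ is quiet for $\xi$.

If $b\ge t-4\alpha$, then (D1) applies and returns $\xi\cap[b-t,0)=H_t(\chi)$.

If $b<t-4\alpha$, then (D2) applies, and $t$ lies in an episode starting at $b$. The steps of its sequence (1) are shorter than $2\alpha$, so $u_0,u_1<t$. Let $u_k,u_{k+1}$ be the last two terms less than $t$. Since $u_{k+2}\ge t$, we have $u_k>t-4\alpha>b$. These two terms are thus the last two spikes of $\mathcal E(\chi)$ before $t$, and both lie in $(t-L,t)$. Their difference is the code of $(\chi\cap[b,u_k))-u_k$. So (D2), with $u=u_k-t$, returns
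$$\big((\chi\cap[b,u_k))-t\big)\cup\big((\chi\cap[u_k,t))-t\big)=H_t(\chi).\qquad∎$$

*Proof of Lemma 2.* For $\mathcal R\in\{\mathcal E,\mathcal T\}$ and a spike-train $\zeta$ in $(-L,0)$, set $Q_{\mathcal R}(\xi,\eta;\zeta)=1$ if both of the following hold, and $0$ otherwise.

- **(a)** $\zeta$ has no spike in $(-\alpha,0)$.
- **(b)** $D(\xi,\eta)$ is undefined, or $0\in\mathcal R(D(\xi,\eta))$.

Give both neurons the parameters $\Upsilon=\rho=L$, $\tau=1$, $\lambda=-1$, and the potentials
$$P_{\mathsf J}(\xi;\eta)=Q_{\mathcal E}(\xi,\eta;\eta),\qquad P_{\mathsf O}\big((\xi,\eta);\zeta\big)=Q_{\mathcal T}(\xi,\eta;\zeta).$$

We first check the axioms. Condition (a) gives (A1). Axiom (A3) holds because $D(\emptyset,\emptyset)=\emptyset$ and $\mathcal R(\emptyset)=\emptyset$. Axiom (A2) holds whenever the neuron's own output enters only through (a). This is always so for $\mathsf O$, and it is so for $\mathsf J$ when $\xi$ falls under (D1). For any other $\xi$, the value $D(\xi,\emptyset)$ is undefined, so $P_{\mathsf J}(\xi;\emptyset)=1$ and (A2) holds again.

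Now let $\chi\in\mathcal F_m$, and consider $Q_{\mathcal R}([\chi]_t,[\mathcal E(\chi)]_t;[\mathcal R(\chi)]_t)$. By Proposition 2, condition (b) says that $0\in\mathcal R(H_t(\chi))$. By Proposition 1, this is equivalent to $t\in\mathcal R(\chi)$. In that case (a) holds too, since $\mathcal R(\chi)$ is a spike-train. The value is therefore $1$ exactly when $t\in\mathcal R(\chi)$.

Taking $\mathcal R=\mathcal E$ shows that $\mathcal E(\chi)$ is consistent with the input $\chi$ to $\mathsf J$. Taking $\mathcal R=\mathcal T$ shows that $\mathcal T(\chi)$ is consistent with the input $(\chi,\mathcal E(\chi))$ to $\mathsf O$. We have a run with output $\mathcal T(\chi)$, as required. ∎

This proves Theorem 1. The two lemmas also give the characterization that is Theorem 4 of Ramaswamy and Banerjee (2014).

**Theorem 2.** *The transformations effected by feedforward networks are exactly the causal, time-invariant and resettable ones.*

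## 5 Discussion

The proof uses only two facts about the code: it is injective, and its values lie between $\alpha$ and $2\alpha$. No rule for updating digits is needed, because the axioms let a neuron decode its last interval, append the recent input and encode the result afresh. No clock is needed, because the first spike of an interval marks the instant to which its code refers.

Like the original construction, ours relies on exact real spike times and on potentials with no regularity. It is a statement about the axioms, and does not suggest that biological neurons work this way. For concrete neurons the situation can differ. Hundrieser et al. (2025) prove exact representation theorems for integrate-and-fire networks, and exhibit functions for which one hidden layer is not enough. The present proof suggests that bounded timing precision is the first axiom to try in seeking such a separation for abstract neurons.

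## Appendix: Technical Remarks

Ramaswamy and Banerjee also compare networks on possibly infinite inputs, namely those that satisfy their Gap criterion for every network under comparison. Their Corollary 2 carries Theorem 1 over to these inputs, with all networks of order $m$ under comparison. This extension is not needed above, but it too follows quickly from Section 4.

Let $\chi$ be such an input. We need only one consequence of the criterion's definition: each network has a run on $\chi$ in which every neuron has spike-free intervals of length $2\rho$ arbitrarily far in the past. Suppose two networks effect the same $\mathcal T$ on $\mathcal F_m$. We show that their outputs on $\chi$ agree.

Choose $W$ large enough for observation (iii) to hold for both networks. The neuron $\mathsf J$ built for this $W$ is itself a network, so it has a run of the kind just described. At the midpoint of a spike-free interval of length $2L$, its output window is empty and it does not spike. Hence (D1) applies there. It follows that there are times $r$, arbitrarily far in the past, such that $\chi$ has no spike in $(r-W,r)$.

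Fix $t$, and choose such an $r\le t$. By (iii), erasing all spikes before $r$ turns the run of either network into a run on $\chi\cap[r,\infty)$, without changing its output at $t$. Shift this run by $-t$, and use (ii) to compare it with the run on $h=(\chi\cap[r,t))-t\in\mathcal F_m$. Each network spikes at $t$ exactly when $0\in\mathcal T(h)$, so the two outputs coincide.
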